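# A short proof that maximum edge-disjoint paths in planar graphs has a constant integrality gap with congestion 2

Claude

*Autonomous unpublished manuscript*

**Abstract** Séguin-Charbonneau and Shepherd proved that a fractional solution of value $F$ to the (unweighted) maximum edge-disjoint path problem in a planar graph can be rounded, in polynomial time, to a routing of $\Omega(F)$ demands with congestion 2. We give a short, self-contained proof. The graph is partitioned four times along sparse cuts, and a maximal set of demands is linked to the four resulting boundaries. Since there is no $K_{3,3}$ minor, the paths from the two ends of a selected demand must meet. The only other tool is the Max-flow Min-cut Theorem. The same proof applies to graphs with no $K_{3,h}$ minor, for any fixed $h$, and hence to graphs of bounded genus.

**Keywords** Edge-disjoint paths · Integrality gap · Flows · Graph minors

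**Mathematics Subject Classification** 90C27 · 05C21 · 05C83

## 1 Introduction

An instance of the maximum edge-disjoint path problem (MEDP) consists of an undirected graph $G=(V,E)$, non-negative integer capacities $u(e)$, and node pairs $s_1t_1,\dots,s_kt_k$ called *demands*. A set of demands is *routed with congestion $\alpha$* if each of its pairs is joined by a path and no edge $e$ lies on more than $\alpha u(e)$ of these paths. MEDP asks for as many demands as possible that can be routed with congestion 1.

The natural LP relaxation, (1) in Sect. 3, has an integrality gap of $\Omega(\sqrt n)$ on $n$-node planar graphs [7]. Following Kleinberg and Tardos [9], one therefore compares the LP with routings of small congestion. For planar graphs, Chekuri, Khanna and Shepherd obtained a factor $O(\log n)$ with congestion 2 [1], and then a constant factor with congestion 4 [2]. Séguin-Charbonneau and Shepherd [12] achieved a constant factor with congestion 2. We give a new proof of their theorem, with an explicit constant.

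**Theorem 1.1** *There is a deterministic polytime algorithm which, given a planar instance of MEDP and a solution to (1) of value $F$, routes at least $F/(96\cdot 37^4)$ demands with congestion 2. Consequently, (1) has a constant integrality gap on planar instances in which all capacities are at least 2.*

The proof in [12] has many stages. It takes from [1, 2] a reduction to bounded degree, a decomposition along sparse contours, a routine for flow that crosses cut nodes, and an all-or-nothing rounding for demands on one face. It moves terminals to that face by a clustering based on confluent flows [5], and routes them by the Okamura–Seymour Theorem [10]. It then meets the parity hypothesis of that theorem by rerouting some paths and sacrificing some demands. Of these stages we keep only a form of the sparse decomposition, which we prove from scratch.

In general graphs, a polylogarithmic factor is attainable with congestion 2 [6]. A constant factor without congestion is attainable in planar graphs if the flow paths do not cross [3]. Chekuri, Naves and Shepherd [4] conjectured a constant factor with congestion 2 for every proper minor-closed class. For graphs of genus $g>0$ they proved a gap of $O(g\log^2(g+1))$ with congestion 3. Our proof never uses an embedding, and so it also gives the following.

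**Theorem 1.2** *For each fixed $h\ge 3$, Theorem 1.1 holds for graphs with no $K_{3,h}$ minor, with $96\cdot37^4$ replaced by $h^{O(h)}$. In particular it holds, with a constant depending on $g$, for graphs of Euler genus at most $g$.*

OVERVIEW OF THE APPROACH

By deleting edges of small total capacity, any graph can be split into parts whose terminals are well connected to a set of boundary nodes, the *gate* of the part (Sect. 2). We do this four times, each time inside the parts of the previous round. This gives four sets of gate nodes $B_0,\dots,B_3$. The rounds are rooted so that, within a final part, any two connected subgraphs that touch all four sets must intersect; otherwise $G$ has a $K_{3,3}$ minor (Sect. 4).

We then select a maximal set of demands whose sources can be linked to each $B_j$ within the capacities, and whose sinks can be too. This gives eight families of paths, each of congestion 1. For every selected demand, one of the four paths from $s_i$ meets one of the four paths from $t_i$. So some two of the families suffice to route a sixteenth of the selected demands (Sect. 5).

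Several of these ideas have earlier sources. Cutting off a minimal sparse set, so that its terminals can reach its boundary, is due to Chekuri, Khanna and Shepherd [2], and Lemma 2.1 is a version of their contour argument without topology. Sparse cuts are applied in repeated stages in [4], to reduce the width of a tree decomposition. Iterating a decomposition a bounded number of times and then exhibiting a $K_{3,3}$ minor is the scheme of Klein, Plotkin and Rao [8], who apply it to distances. The selection step is the usual greedy algorithm for an intersection of matroids. Our contribution is to combine these so that the excluded minor itself supplies the routing.

## 2 Gated partitions

For a graph $H$ and $A\subseteq V(H)$, let $\delta_H(A)$ be the set of edges with exactly one end in $A$. Let $N(A)$ be the set of nodes outside $A$ with a neighbour in $A$. A node set is *connected* if it induces a connected subgraph. Capacities and weights of sets are sums over their elements.

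**Lemma 2.1** *Let $H$ be a connected graph with edge capacities $u\ge0$, node weights $d\ge0$ and a root node $r$, and let $\epsilon>0$. In polytime one can partition $V(H)$ into connected parts, and give each part $S$ a gate $B(S)\subseteq S$, so that:*

(a) *the edges joining different parts have total capacity at most $\epsilon\, d(V(H))$;*

(b) *for each part $S$ and each $A\subseteq S\setminus B(S)$, we have $u(\delta_{H[S]}(A))\ge\epsilon\, d(A)$;*

(c) *for each part $S$, either $B(S)=\{r\}$, or there is a connected set $R\subseteq V(H)\setminus S$ with $r\in R$ and $B(S)\subseteq N(R)$.*

*Proof* We use induction on $|V(H)|$. Call $A$ *sparse* if $u(\delta_H(A))<\epsilon\, d(A)$; note that the empty set is not sparse. If no sparse set avoids $r$, take the single part $V(H)$ with gate $\{r\}$.

Otherwise we use the following step. Let $Y$ be a connected set containing $r$, and let $A$ be a sparse set disjoint from $Y$. Let $R$ be the node set of the component of $H-A$ that contains $Y$. Then $\delta_H(R)\subseteq\delta_H(A)$ and $A\subseteq V(H)\setminus R$, so $V(H)\setminus R$ is sparse.

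Apply the step first with $Y=\{r\}$. Repeat it with $Y=R\cup N(R)$ for as long as some sparse set avoids this set. Each repetition enlarges $R$, since $H$ is connected and $R\ne V(H)$. We end with a connected set $R\ni r$ such that $V(H)\setminus R$ is sparse, but no sparse set avoids $R\cup N(R)$.

Make each component $S$ of $H-R$ a part, with gate $B(S)=S\cap N(R)$. These parts satisfy (c). They also satisfy (b), because a set $A\subseteq S\setminus B(S)$ is not sparse and has $\delta_H(A)=\delta_{H[S]}(A)$. Obtain the other parts by induction applied to $H[R]$ with root $r$. The edges joining different parts have capacity at most
$$u(\delta_H(R))+\epsilon\, d(R)\le\epsilon\, d(V(H)\setminus R)+\epsilon\, d(R),$$
which gives (a).

It remains to find a sparse set avoiding a given $Y$, when one exists. Contract $Y$ to a sink, and join a new source to each $v\in V(H)$ by an edge of capacity $\epsilon\, d(v)$. The cut whose source side contains exactly the nodes $A\subseteq V(H)\setminus Y$ has capacity $\epsilon\, d(V(H))+u(\delta_H(A))-\epsilon\, d(A)$. So one minimum cut computation suffices, and $O(|V(H)|^2)$ of them are made in all. □

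## 3 MEDP: the LP relaxation and linkages

Let $\mathcal P_i$ be the set of $s_i$–$t_i$ paths in $G$. The natural relaxation of MEDP is

$$
\begin{aligned}
\max\ \sum_{i=1}^k x_i\quad\text{s.t.}\qquad
&\sum_{P\in\mathcal P_i}f_i(P)=x_i\le 1 &&1\le i\le k,\\
&\sum_{i=1}^k\ \sum_{P\in\mathcal P_i:\,e\in P}f_i(P)\le u(e) &&e\in E,\\
&f\ge0.
\end{aligned}
\tag{1}
$$

Fix a feasible solution of value $F=\sum_i x_i$. Give each node $v$ the weight
$$d(v)=\sum_{i:\,s_i=v}x_i+\sum_{i:\,t_i=v}x_i,$$
so that $d(V)=2F$. The instance needs no preprocessing.

Let $H$ be a subgraph of $G$, let $B\subseteq V(H)$, and let $L$ be a list of nodes of $H$, with repetitions allowed. A *linkage* from $L$ to $B$ in $H$ consists of one path from each entry of $L$ to a node of $B$, such that each edge $e$ lies on at most $u(e)$ of the paths. A path may be a single node, and several paths may end at the same node.

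Write $L(A)$ for the number of entries of $L$ in $A$. By the integral Max-flow Min-cut Theorem (see [11]), a linkage exists if and only if
$$L(A)\le u(\delta_H(A))\qquad\text{for all }A\subseteq V(H)\setminus B.\tag{2}$$
One maximum flow computation tests this and finds the paths. The following consequence is standard.

**Fact 3.1** *Suppose that $L$ has $m$ entries and has a linkage to $B$ in $H$. Then there is a set $A\subseteq V(H)\setminus B$ with $u(\delta_H(A))\le m$ such that, for every node $v\notin A$, the list obtained by appending $v$ to $L$ also has a linkage to $B$.*

*Proof* On subsets of $V(H)\setminus B$, the slack $u(\delta_H(\cdot))-L(\cdot)$ is submodular, integral and non-negative. Hence the union $A$ of all sets of slack 0 has slack 0, and $u(\delta_H(A))=L(A)\le m$. If $v\notin A$, then every set containing $v$ has slack at least 1, so (2) still holds after appending $v$. □

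## 4 Four rounds of partitioning

Let $G$ be planar. Put $c=37$, $\epsilon_j=c^{-(j+1)}$ and $G_{-1}=G$. In round $j=0,1,2,3$ we do the following.

1. Choose a root in each component $H$ of $G_{j-1}$. If $j\ge1$ and $H$ contains a node of $B_0$, the root must be such a node. Otherwise it is arbitrary.
2. Apply Lemma 2.1 to each component, with its root, the weights $d$, and $\epsilon=\epsilon_j$.
3. Let $B_j$ be the union of the resulting gates, and let $Z_j$ be the set of edges of $G_{j-1}$ that join different parts. Put $G_j=G_{j-1}-Z_j$.

The components of $G_j$ are exactly the parts of round $j$. Write $G^*=G_3$ and $Z=Z_0\cup\dots\cup Z_3$, so that $G^*=G-Z$.

We need two properties of $G^*$. The first says that little capacity has been deleted, and that a small cut cannot separate much weight from any $B_j$.

**Proposition 4.1** *We have $u(Z)\le F/18$. Moreover, for each $j$ and each $A\subseteq V\setminus B_j$,*
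$$d(A)\le c^{j+1}\,u(\delta_{G^*}(A))+F/18 .$$

*Proof* By Lemma 2.1(a), $u(Z_l)\le 2F\epsilon_l$ for each $l$. Summing geometric series, and using $2/(c-1)=1/18$, we get
$$u(Z)\le F/18\qquad\text{and}\qquad\sum_{l>j}u(Z_l)\le\epsilon_jF/18 .$$
Now apply Lemma 2.1(b) to $A\cap S$ for each part $S$ of round $j$, and add the inequalities. This gives
$$\epsilon_j\,d(A)\le u(\delta_{G_j}(A))\le u(\delta_{G^*}(A))+\sum_{l>j}u(Z_l)\le u(\delta_{G^*}(A))+\epsilon_jF/18 .\qquad\square$$

The second property is the only place where planarity is used.

**Proposition 4.2** *Let $T$ and $T'$ be connected subgraphs of the same component of $G^*$. If each of them meets all of $B_0,B_1,B_2,B_3$, then they have a common node.*

*Proof* Suppose that they are disjoint. Let $S_0\supseteq S_1\supseteq S_2\supseteq S_3$ be the parts that contain them in the four rounds, and let $S_{-1}$ be the component of $G$ that contains them. Let $r_j$ be the root chosen for $S_{j-1}$ in round $j$.

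The gate of $S_j$ is $B_j\cap S_j$. It meets both $T$ and $T'$, so it has at least two nodes. By Lemma 2.1(c), there is therefore a connected set
$$R_j\subseteq S_{j-1}\setminus S_j$$
such that $r_j\in R_j$ and every node of $B_j\cap S_j$ has a neighbour in $R_j$. Since the $S_j$ are nested, the six connected sets $R_0,R_1,R_2,R_3,V(T),V(T')$ are pairwise disjoint.

Fix $j\in\{1,2,3\}$. Both $T$ and $T'$ meet $B_j\cap S_j$, so both are adjacent to $R_j$. The set $S_{j-1}$ contains $T$ and hence meets $B_0$, so its root $r_j$ was chosen in $B_0$. Thus $r_j\in B_0\cap S_0$, and $r_j$ has a neighbour in $R_0$. So $R_0$ is also adjacent to $R_j$.

Each of $R_0,V(T),V(T')$ is now adjacent in $G$ to each of $R_1,R_2,R_3$. Contracting these six sets gives a $K_{3,3}$ minor, a contradiction. □

## 5 The congestion 2 algorithm

### 5.1 Phase 1: selection

Call demand $i$ *intact* if $s_i$ and $t_i$ lie in the same component of $G^*$. Call a set $M$ of intact demands *linked* if, for each $j=0,1,2,3$, the graph $G^*$ contains

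- a linkage $(P_{ij})_{i\in M}$ from $(s_i)_{i\in M}$ to $B_j$, and
- a linkage $(Q_{ij})_{i\in M}$ from $(t_i)_{i\in M}$ to $B_j$.

Each of these eight linkages must respect the capacities on its own; nothing is required of their union.

Subsets of linked sets are linked. So one greedy pass through the intact demands, with eight maximum flow computations for each, finds an inclusion-wise maximal linked set $M$ together with its linkages.

**Proposition 5.1** $|M|\ge F/(6c^4)$.

*Proof* Apply Fact 3.1 to each of the eight linkages. For each $j$ we obtain a set $A_j$ for the sources and a set $A'_j$ for the sinks. Both avoid $B_j$, and both have cuts of capacity at most $|M|$ in $G^*$. By maximality, every intact demand $i\notin M$ has $s_i\in A_j$ or $t_i\in A'_j$ for some $j$. These demands therefore contribute at most $\sum_j\big(d(A_j)+d(A'_j)\big)$ to $F$.

The demands in $M$ contribute at most $|M|$. The demands that are not intact contribute at most $u(Z)$, since each of their flow paths uses an edge of $Z$. By Proposition 4.1,
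$$F\le |M|+\frac F{18}+2\sum_{j=0}^3\Big(c^{j+1}|M|+\frac F{18}\Big)\le 3c^4|M|+\frac F2 .\qquad\square$$

### 5.2 Phase 2: routing

*Proof of Theorem 1.1* Let $i\in M$. The subgraphs $T=\bigcup_jP_{ij}$ and $T'=\bigcup_jQ_{ij}$ are connected, since their paths all start at $s_i$ and at $t_i$, respectively. They lie in the same component of $G^*$ because $i$ is intact, and each meets every $B_j$. By Proposition 4.2, there are indices $a,b\in\{0,1,2,3\}$ such that $P_{ia}$ and $Q_{ib}$ have a common node.

Some pair $(a,b)$ works for at least $|M|/16$ of the demands $i\in M$. Route each of these on an $s_i$–$t_i$ path in $P_{ia}\cup Q_{ib}$. Only two linkages are used, so each edge $e$ lies on at most $2u(e)$ paths. By Proposition 5.1, at least $F/(96c^4)$ demands are routed. Every step is deterministic and takes polynomial time.

Finally, suppose that all capacities are at least 2, and put $u'(e)=\lfloor u(e)/2\rfloor\ge u(e)/3$. Dividing an optimal solution of (1) by 3 makes it feasible for $u'$. Round it as above. A routing with congestion 2 for $u'$ has congestion 1 for $u$, so the integrality gap is at most $288c^4$. □

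### 5.3 Excluding $K_{3,h}$

*Proof of Theorem 1.2* Use $q=h+1$ rounds, numbered $0,\dots,h$, and take $c=8q+5$. The planar case is $h=3$.

Proposition 4.1 holds with $F/18$ replaced by $2F/(c-1)=F/(4q+2)$. In Proposition 4.2, let $T$ and $T'$ meet all of $B_0,\dots,B_h$. If they are disjoint, the same proof makes each of $R_0,V(T),V(T')$ adjacent to each of $R_1,\dots,R_h$, which gives a $K_{3,h}$ minor.

Phase 1 now uses $2q$ linkages, and the count in Proposition 5.1 becomes
$$F\le\Big(1+2\sum_{j=1}^{q}c^{j}\Big)|M|+(2q+1)\frac{F}{4q+2}\le 3c^q|M|+\frac F2 .$$
Phase 2 chooses among $q^2$ pairs $(a,b)$, so it routes at least $F/(6q^2c^q)=F/h^{O(h)}$ demands with congestion 2. The bound on the integrality gap follows as before.

By Euler's formula, a simple bipartite graph with $n\ge3$ nodes and Euler genus at most $g$ has at most $2(n-2+g)$ edges. Since Euler genus does not increase under taking minors, graphs of Euler genus at most $g$ have no $K_{3,2g+3}$ minor. □

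## 6 Conclusions

The constant in Theorem 1.1 is large, and we have not tried to reduce it. For bounded genus, Theorem 1.2 lowers the congestion in [4] from 3 to 2, but its dependence on the genus is much worse.

The proof does not handle demands with weights, a question raised in [12], because both the charging of deleted edges and the greedy selection count all demands equally. Nor does it settle the conjecture of [4] for all proper minor-closed classes. Proposition 4.1 and the count in Proposition 5.1 hold in every graph, so the missing ingredient there is a replacement for Proposition 4.2.

## References

1. Chekuri, C., Khanna, S., Shepherd, F.B.: Edge-disjoint paths in planar graphs. In: Proceedings of the 45th IEEE Symposium on Foundations of Computer Science, pp. 71–80 (2004)
2. Chekuri, C., Khanna, S., Shepherd, F.B.: Edge-disjoint paths in planar graphs with constant congestion. In: Proceedings of the 38th ACM Symposium on Theory of Computing, pp. 757–766 (2006)
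3. Chekuri, C., Naves, G., Poremba, J., Shepherd, F.B.: Uncrossed multiflows and applications to disjoint paths. arXiv:2511.00254 (2025)
4. Chekuri, C., Naves, G., Shepherd, F.B.: Maximum edge-disjoint paths in $k$-sums of graphs. In: International Colloquium on Automata, Languages, and Programming, pp. 328–339 (2013). arXiv:1303.4897
5. Chen, J., Kleinberg, R.D., Lovász, L., Rajaraman, R., Sundaram, R., Vetta, A.: (Almost) tight bounds and existence theorems for single-commodity confluent flows. J. ACM **54**(4), 16 (2007)
6. Chuzhoy, J., Li, S.: A polylogarithmic approximation algorithm for edge-disjoint paths with congestion 2. arXiv:1208.1272 (2012)
7. Garg, N., Vazirani, V.V., Yannakakis, M.: Primal-dual approximation algorithms for integral flow and multicut in trees. Algorithmica **18**(1), 3–20 (1997)
8. Klein, P., Plotkin, S.A., Rao, S.: Excluded minors, network decomposition, and multicommodity flow. In: Proceedings of the 25th ACM Symposium on Theory of Computing, pp. 682–690 (1993)
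9. Kleinberg, J., Tardos, É.: Approximations for the disjoint paths problem in high-diameter planar networks. In: Proceedings of the 27th ACM Symposium on Theory of Computing, pp. 26–35 (1995)
10. Okamura, H., Seymour, P.D.: Multicommodity flows in planar graphs. J. Combin. Theory Ser. B **31**(1), 75–81 (1981)
11. Schrijver, A.: Combinatorial Optimization: Polyhedra and Efficiency. Springer, Berlin (2003)
12. Séguin-Charbonneau, L., Shepherd, F.B.: Maximum edge-disjoint paths in planar graphs with congestion 2. Math. Program. **188**, 295–317 (2021)
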